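\documentclass[10pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath, amsthm, amssymb, mathtools}
\usepackage[shortlabels]{enumitem}
\usepackage[a4paper]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\renewcommand\epsilon{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\alg}{\mathfrak{B}}
\DeclareMathOperator{\diag}{diag}

\title{Classification of one-dimensional first-order linear hyperbolic systems up to equivalence: a dichotomy}
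\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
This paper deals with the classification of one-dimensional first-order linear strictly hyperbolic systems with $m$ one-sided boundary controls, up to bounded invertible linear transformations of the state such as backstepping transformations.
The speeds and the boundary coupling matrix are arbitrary but fixed, and the internal coupling matrix varies.
We prove a dichotomy.
If the leading principal minors of the boundary coupling matrix are nonzero and the transport times satisfy $m-1$ explicit identities, the systems are classified by $m$ integers.
In every other case, the problem contains the classification of sequences modulo bounded sequences, already for arbitrarily small continuous couplings, and no Borel canonical form exists.
When these minors are nonzero, we also show that a Baire generic continuous coupling can be transformed into a coupling arbitrarily close to any continuous target, although each target is reached exactly only from a meagre set if one of the identities fails.
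The proofs use a Wiener--Hopf criterion for equivalence and an inversion of the backstepping method.
\end{abstract}

\noindent\textbf{2020 Mathematics Subject Classification.} 35L40, 93B10, 93B17, 47A68, 03E15

\section{Introduction and main results}

\subsection{Problem description}

We consider the control systems
\begin{equation}\label{syst}
\begin{dcases}
\partial_t y(t,x)+\Lambda(x)\partial_x y(t,x)=M(x)y(t,x), \quad x \in (0,1),\\
y_-(t,1)=u(t), \quad y_+(t,0)=Qy_-(t,0).
\end{dcases}
\end{equation}
The state $y=(y_-,y_+)$ takes its values in $\R^m\times\R^p$, with $m,p\geq 1$ and $n=m+p$.
The matrix $\Lambda=\diag(\lambda_1,\ldots,\lambda_n)$ is Lipschitz continuous and
\begin{equation}\label{speeds}
\lambda_1<\cdots<\lambda_m<0<\lambda_{m+1}<\cdots<\lambda_n \quad \text{in } [0,1].
\end{equation}
The internal and boundary coupling matrices are $M\in L^\infty(0,1)^{n\times n}$ and $Q\in\R^{p\times m}$.

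Every initial state in $L^2(0,1)^n$ and every control in $L^2(0,T)^m$ give a unique solution along the characteristics, which belongs to $C^0([0,T];L^2(0,1)^n)\cap C^0([0,1];L^2(0,T)^n)$ (see \cite[Section 2]{HO22}).
Below, ``solution'' means solution for some initial state and some control.
The following notion is due to Hu and Olive \cite{HO22}.

\begin{definition}\label{def equiv}
Two systems are \textbf{equivalent} if there is a bounded invertible linear map $L$ between their state spaces such that, for every $T>0$, the map $y\mapsto Ly$ sends the solutions in $(0,T)$ of the first system onto those of the second.
We denote this relation by $\sim$.
Once $\Lambda$ and $Q$ are fixed, $M\sim\tilde M$ means that the corresponding systems \eqref{syst} are equivalent.
\end{definition}

Equivalent systems have the same controllability properties in every time, and the backstepping method consists in finding a simple system equivalent to a given one.
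For finite-dimensional systems $\dot y=Ay+Bu$ with $m$ independent controls, the same definition allows changes of coordinates and feedbacks.
Brunovsk\'y's theorem \cite{Bru70} then classifies the controllable systems by $m$ integers and provides a canonical form.

We ask whether there is such a theorem for \eqref{syst}.
Can the internal coupling be put in a canonical form?
Which target systems can be reached from a given system?

\subsection{Balanced pairs}\label{sect balanced}

The answer depends on the transport times
$$T_i=\int_0^1\frac{dx}{|\lambda_i(x)|} \quad (1\leq i\leq n), \qquad T_i=0 \quad (i>n).$$
By \eqref{speeds}, we have $T_1<\cdots<T_m$ and $T_{m+1}>\cdots>T_n$.
Two conditions on $Q$ will appear, the second being stronger than the first:
\begin{gather}
\text{the first $\min\{m,p\}$ rows of $Q$ are linearly independent,} \tag{R}\label{R}\\
\text{the leading principal minors of $Q$ of orders $1,\ldots,\min\{m,p\}$ are nonzero.} \tag{P}\label{P}
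\end{gather}

\begin{definition}
The pair $(\Lambda,Q)$ is \textbf{balanced} if $Q$ satisfies \eqref{P} and
$$T_1+T_{m+1}=T_2+T_{m+2}=\cdots=T_m+T_{2m}.$$
\end{definition}

Let us rephrase this with the $LCU$ decomposition of \cite[Section 1.2]{HO22}.
Multiplying $Q$ by invertible triangular matrices, lower on the left and upper on the right, one obtains a unique matrix $Q^0$ with at most one nonzero entry, equal to $1$, in each row and column.
Let $(r_k,c_k)$, with $r_1<r_2<\cdots$, be the positions of these entries.
For $1\leq j\leq m$ we set
$$
S_j=\begin{dcases} T_{m+r_k} & \text{if } j=c_k \text{ for some } k,\\ 0 & \text{otherwise,}\end{dcases}
\qquad \kappa_j=T_j+S_j.
$$
Condition \eqref{R} means that $r_k=k$ for all $k\leq\min\{m,p\}$, and \eqref{P} means that moreover $c_k=k$.
Under \eqref{R}, the $S_j$ are a rearrangement of $T_{m+1},\ldots,T_{2m}$, and they must decrease strictly if the $\kappa_j$ are equal.
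Therefore,
\begin{equation}\label{bal}
(\Lambda,Q) \text{ is balanced} \quad\Longleftrightarrow\quad \text{\eqref{R} holds and } \kappa_1=\cdots=\kappa_m.
\end{equation}

\subsection{Literature}

Canonical forms for hyperbolic control systems go back to Russell \cite{Rus78}, for a scalar control.
For $m=p=1$ and $Q\neq 0$, the backstepping transformation of \cite{CVKB13} removes $M$ completely.
For larger systems, the transformations of \cite{HDMVK16,HVDMK19} replace $My$ by a term $G(x)y_-(t,0)$.
They underlie the recent results on the minimal null control time \cite{CN19,HO22,HO25}, surveyed in \cite{HO26}.
More recently, a strict-feedback form was obtained in \cite{Geh26}, and a controller form in \cite{EW25} for several controls, dynamic boundary conditions and no internal coupling.
Transformations that are only required to conjugate two closed-loop systems, as in \cite{CHO17}, are not considered here.

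The closest work is \cite{HO22}.
Hu and Olive reduce $Q$ to $Q^0$, remove a triangular part of each of the two blocks of $G$, and suggest calling the result a canonical form (Remark 6.2 therein).
In their Appendix A, they distinguish two such systems by their controllability in the critical time.
To our knowledge, it was not known when two reduced systems are equivalent, nor whether some further reduction gives exactly one system per class.

We borrow several ideas from elsewhere.
The parametrization of solutions by a boundary trace is the flatness approach (see \cite{EW25} and its references).
In finite dimension, the controllability indices were identified with the indices of a vector bundle in \cite{MH78} and with Wiener--Hopf indices in \cite{FW79}.
The study of an operator through its holomorphic family of eigenvectors comes from \cite{CD78}.
Finally, Borel reducibility and topological zero-one laws are the usual tools to prove that a classification is impossible, see \cite{FW04} for ergodic theory.

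\subsection{Main results and comments}

Let $\mathcal C=C^0([0,1])^{n\times n}$, with the uniform norm, and let $\mathbb A=\prod_{\nu\geq1}\{0,\ldots,\nu\}$, with the product topology.

\begin{theorem}\label{main thm}
Let $\Lambda$ be diagonal, Lipschitz continuous and satisfy \eqref{speeds}, and let $Q\in\R^{p\times m}$.
\begin{enumerate}[(i)]
\item\label{tame}
If $(\Lambda,Q)$ is balanced, there is a map $d:L^\infty(0,1)^{n\times n}\to\Z^m$, with $d_1+\cdots+d_m=0$ and $d(0)=0$, such that
$$M\sim\tilde M \quad\Longleftrightarrow\quad d(M)=d(\tilde M).$$

\item\label{wild}
If $(\Lambda,Q)$ is not balanced then, for every neighborhood of $0$ in $\mathcal C$, there is a continuous map $\alpha\mapsto M_\alpha$ from $\mathbb A$ into this neighborhood such that
$$M_\alpha\sim M_{\tilde\alpha} \quad\Longleftrightarrow\quad \sup_{\nu}|\alpha_\nu-\tilde\alpha_\nu|<+\infty.$$
If $\Lambda$ is of class $C^\infty$, so are all the $M_\alpha$.

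\item\label{upper}
If $Q$ satisfies \eqref{R}, the set $\{(M,\tilde M) : M\sim\tilde M\}$ is a countable union of weak-$*$ compact sets.
\end{enumerate}
\end{theorem}

The integers $d_j(M)$ are the partial indices of a matrix function built from the backstepping kernel (Section \ref{sect tame}).
In the next statement, $L^\infty(0,1)^{n\times n}$ carries the Borel structure of its weak-$*$ topology.

\begin{corollary}\label{main cor}
For $\Lambda$ and $Q$ as in Theorem \ref{main thm}, the following properties are equivalent:
\begin{enumerate}[(a)]
\item $(\Lambda,Q)$ is balanced.
\item There are at most countably many classes of matrices $M$.
\item There is a Borel canonical form, that is, a Borel map $F$ from $L^\infty(0,1)^{n\times n}$ to itself which is constant on each class and satisfies $F(M)\sim M$.
\item There is a Borel map $F$ from $L^\infty(0,1)^{n\times n}$ to a Polish space carrying a Borel action of a Polish group, such that $M\sim\tilde M$ if, and only if, $F(M)$ and $F(\tilde M)$ lie in the same orbit.
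\end{enumerate}
\end{corollary}

Property (d) covers the classifications by numbers, by sequences of numbers, by functions, by countable structures up to isomorphism, and by normal forms that are unique up to a Polish gauge group.
For an unbalanced pair, all of them are impossible.
The Borel requirement is needed, since otherwise the axiom of choice would provide a representative of each class.

Our second result describes typical couplings.
As usual, a property is generic if it holds on a residual set, that is, outside a meagre set.

\begin{theorem}\label{generic thm}
Let $\Lambda$ be as in Theorem \ref{main thm} and let $Q$ satisfy \eqref{P}.
\begin{enumerate}[(i)]
\item\label{dense}
For generic $M\in\mathcal C$, the class $\{\tilde M\in\mathcal C : \tilde M\sim M\}$ is dense in $\mathcal C$.
\item\label{zero one}
Every Borel map from $\mathcal C$ to a Polish space which is constant on each class is constant on a residual set.
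\item\label{meagre}
If $(\Lambda,Q)$ is balanced, the class of $M=0$ contains a dense open subset of $\mathcal C$.
Otherwise, every class is meagre in $\mathcal C$.
\end{enumerate}
\end{theorem}

Thus, for an unbalanced pair satisfying \eqref{P}, a generic coupling can be made as small as we wish, but it cannot be removed.
Moreover, discarding a meagre set of couplings does not restore a Borel canonical form.

\begin{example}
\begin{itemize}
\item If $m=1$, the pair is balanced exactly when $q_{11}\neq0$, and there is then a single class.
For $q_{11}=0$ there is no Borel canonical form, even when $n=2$.
\item If $m=2$ and $p=1$, the pair is balanced exactly when $q_{11}\neq 0$ and $T_2=T_1+T_3$.
The example of \cite[Appendix A]{HO22} has $Q=(1\ \ 0)$ and $(T_1,T_2,T_3)=(1,2,1)$.
It thus lies in the exceptional case where the obstructions are discrete.
\item If $m\geq p+2$, no pair is balanced, because $T_{m-1}<T_m$.
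\end{itemize}
\end{example}

\begin{remark}
By \cite{Ros05}, the relation on $\mathbb A$ in item \ref{wild} of Theorem \ref{main thm} is the most complicated $\sigma$-compact equivalence relation.
Items \ref{wild} and \ref{upper} therefore give the exact complexity of the problem for the unbalanced pairs satisfying \eqref{R}.
Without \eqref{R} we only prove the lower bound.
In the balanced case, we do not determine the range of $d$.
\end{remark}

\subsection{Outline of the proof}

\begin{enumerate}[1)]
\item In Section \ref{sect lines}, we use \cite{HO22} to write the system as $m$ controlled transport equations of lengths $\kappa_j$, together with some uncontrolled ones, coupled through a trace.
\item In Section \ref{sect inverse}, we invert the backstepping method. This allows us to return to matrices $M$ and to transfer Baire category.
\item In Section \ref{sect criterion}, we express equivalence in terms of the growth of the exponential solutions.
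\item The balanced case follows in Section \ref{sect tame} from the Gohberg--Krein factorization.
\item In Section \ref{sect wild}, we classify two lacunary families, one for each way in which \eqref{bal} can fail.
\item In Section \ref{sect generic}, we show that most polynomial couplings of a given degree are equivalent to each other, and we deduce Theorem \ref{generic thm}.
\end{enumerate}

\section{Notations and reduction to transport equations}\label{sect lines}

Throughout, $s\in\C$, $\sigma=\operatorname{Re}s$, $\C_\pm=\{\pm\sigma>0\}$ and $\hat f(s)=\int_\R e^{-s\theta}f(\theta)\,d\theta$.
The constants in $\lesssim$, $\asymp$ and $O(\cdot)$ may depend on the systems, but not on the variables.
A matrix function $W$ is called real if $W(\bar s)=\overline{W(s)}$.
Solutions and transformations are complexified when needed, and a tilde marks the objects attached to a second system.
We set
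$$\bT=\diag(T_1,\ldots,T_m),\qquad \bS=\diag(S_1,\ldots,S_m),\qquad \bar T=\max_i T_i,\qquad \phi_i(x)=-\int_0^x\frac{d\xi}{\lambda_i(\xi)}.$$

\subsection{Known transformations}

We write $(\Lambda,M,Q,-)$ for \eqref{syst}, and $(\Lambda,-,Q,G)$ for the system in which $My$ is replaced by $G(x)y_-(t,0)$, with $G\in L^\infty(0,1)^{n\times m}$.
We use the following facts from \cite[Sections 3 and 4]{HO22}; the second one rests on \cite{HDMVK16,HVDMK19}.
\begin{enumerate}[(F1)]
\item Let $M_{\mathrm d}$ be the diagonal part of $M$ and $E(x)=\exp(-\int_0^x\Lambda^{-1}M_{\mathrm d})$. Then $M\sim E(M-M_{\mathrm d})E^{-1}$.
\item If $M_{\mathrm d}=0$, the kernel equations
\begin{equation}\label{kernel}
\begin{dcases}
\Lambda(x)\partial_xK(x,\xi)+\partial_\xi\big(K(x,\xi)\Lambda(\xi)\big)+K(x,\xi)M(\xi)=0,\quad 0<\xi<x<1,\\
\Lambda(x)K(x,x)-K(x,x)\Lambda(x)=M(x),
\end{dcases}
\end{equation}
have bounded solutions along the characteristics.
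Each of them gives $(\Lambda,M,Q,-)\sim(\Lambda,-,Q,G)$ with $G(x)=-K(x,0)\Lambda(0)\binom{\Id}{Q}$.
\item We have $(\Lambda,-,Q,G)\sim(\Lambda,-,Q^0,\Theta(G))$ for a linear bijection $\Theta$.
The entries of $\Theta^{\pm1}(G)$ are fixed linear combinations of entries of $G$ composed with maps $\phi_k^{-1}\circ\phi_i$.
\end{enumerate}

\subsection{Unfolding the system}

In the system $(\Lambda,-,Q^0,\Theta(G))$, we use the variable $\eta=\phi_i(x)$ for the component $y_i$.
Then $y_j$, $j\leq m$, is defined on $(0,T_j)$ and $y_{m+r}$ on $(-T_{m+r},0)$.
The boundary condition $y_{m+r_k}(t,0)=y_{c_k}(t,0)$ allows us to join $y_{m+r_k}$ and $y_{c_k}$ into one function.
We obtain the equivalent system
\begin{equation}\label{lines}
\begin{dcases}
\partial_tw_j=\partial_\eta w_j+g_j(\eta)v(t), & \eta\in I_j=(-S_j,T_j),\quad 1\leq j\leq m,\\
\partial_tz_r=\partial_\eta z_r+h_r(\eta)v(t),\quad z_r(t,0)=0, & \eta\in(-T_{m+r},0).
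\end{dcases}
\end{equation}
Here $v(t)=(w_j(t,0))_{1\leq j\leq m}$, the index $r$ runs over the zero rows of $Q^0$, and $g_j,h_r$ are bounded row vectors.
The controls are the traces $w_j(t,T_j)$.

We denote this system by $\Sigma(g,h)$, and the subsystem satisfied by $w$ by $\Sigma(g)$.
If a matrix $g$ is defined on a larger interval, it is understood that its $j$-th row is restricted to $I_j$.
The map $G\mapsto(g,h)$ is a linear isomorphism for the uniform norms.
Continuous $G$ correspond to those $(g,h)$ which are uniformly continuous on each side of $\eta=0$.
If $\Lambda$, $g$ and $h$ are smooth, so is $G$.

\subsection{Parametrization by the trace}

Integrating along the characteristics, we see that the only solution of \eqref{lines} for $t\in\R$ with a given trace $v\in L^2_{\mathrm{loc}}(\R)^m$ is
\begin{equation}\label{flat}
w^v_j(t,\eta)=v_j(t+\eta)-\int_0^\eta g_j(\theta)v(t+\eta-\theta)\,d\theta,
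\qquad
z^v_r(t,\eta)=-\int_0^\eta h_r(\theta)v(t+\eta-\theta)\,d\theta.
\end{equation}
On $I=\bigcap_jI_j\supset(0,T_1)$, the first formula is a Volterra system of the second kind for $v(t+\cdot)$.
Consequently,
\begin{equation}\label{volterra}
\|v(t+\cdot)\|_{L^2(I)^m}\lesssim\|w^v(t)\|.
\end{equation}

\begin{lemma}\label{lem flat}
\begin{enumerate}[(i)]
\item The bounded map $\mathcal R:v\mapsto w^v(0)$ sends $L^2(\R)^m$ onto the state space of $\Sigma(g)$.
Every solution of $\Sigma(g)$ in $(0,T)$ is the restriction of some $w^v$ with $v\in L^2(\R)^m$.
\item If \eqref{R} holds, then $\Sigma(g,h)\sim\Sigma(g,0)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) To reach a given state, we extend it and $g$ by zero to $(-\bar T,\bar T)$ and solve the Volterra system \eqref{flat} with $t=0$ on each side of $0$.
A solution in $(0,T)$ can therefore be continued to $t<0$ and to $t>T$ by solutions with square integrable traces.

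(ii) If $p\leq m$, there is no component $z_r$.
If $p>m$, the zero rows are the rows $r>m$, and $(-T_{m+r},0)\subset I$.
By (i), \eqref{flat} and \eqref{volterra}, there is a bounded operator $\mathcal K$ such that $z^v(t)=\mathcal Kw^v(t)$ for all $v$ and $t$.
By (i) again, $(w,z)\mapsto(w,z-\mathcal Kw)$ is an equivalence.
\end{proof}

\section{Inversion of the backstepping transformation}\label{sect inverse}

To construct $M$ from $G$, we read the kernel equations as a nonlinear evolution in $\xi$, in the manner of the layer stripping method of inverse scattering.

\begin{proposition}\label{prop inverse}
\begin{enumerate}[(i)]
\item There are an open neighborhood $\mathcal Z$ of $0$ in a separable Banach space and two continuous open maps $\mathsf M:\mathcal Z\to\mathcal C$ and $\mathsf G:\mathcal Z\to C^0([0,1])^{n\times m}$, vanishing at $0$, such that $\mathsf M$ is onto and
$$(\Lambda,\mathsf M(\zeta),Q,-)\sim(\Lambda,-,Q,\mathsf G(\zeta)),\quad\forall\zeta\in\mathcal Z.$$
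\item There is a continuous map $G\mapsto M\in\mathcal C$, defined near $0$ in $C^0([0,1])^{n\times m}$ and vanishing at $0$, such that $(\Lambda,M,Q,-)\sim(\Lambda,-,Q,G)$.
If $\Lambda$ and $G$ are smooth, so is $M$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $\mathcal C_0\subset\mathcal C$ be the subspace of matrices with zero diagonal.
In (F1), the map $M\mapsto(M_{\mathrm d},E(M-M_{\mathrm d})E^{-1})$ is a homeomorphism from $\mathcal C$ onto the product of the space of diagonal matrices and $\mathcal C_0$.
It is thus enough to prove the statement with $\mathcal C_0$ in place of $\mathcal C$.
\begin{enumerate}[1)]
\item Set $B=\Lambda^{-1}M$ and $\beta_{ij}=1/\lambda_i-1/\lambda_j$.
We look for $K$ in the form
$$k_{ij}(x,\xi)=f_{ij}(\phi_i(x)-\phi_i(\xi),\xi)/\lambda_j(\xi).$$
The equations \eqref{kernel} hold if $F=(f_{ij}(\tau,\xi))$ satisfies, in $\R\times[0,1]$,
\begin{gather}
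\partial_\xi f_{ij}+\beta_{ij}(\xi)\partial_\tau f_{ij}+\big(FB(\xi)\big)_{ij}=0,\label{evol}\\
b_{ij}(\xi)=-\beta_{ij}(\xi)f_{ij}(0,\xi).\label{closure}
\end{gather}
The $i$-th row of $G(x)$ is then the $i$-th row of $-F^0(\phi_i(x))\binom{\Id}{Q}$, where $F^0=F(\cdot,0)$.

Let $\mathcal F$ be the space of continuous $n\times n$ matrix functions on $\R$ vanishing at infinity.
Substituting \eqref{closure} in \eqref{evol} gives an evolution equation in $\mathcal F$ whose linear part acts by translations and whose nonlinearity is quadratic and continuous.
Hence the set $\mathcal Z$ of data $F^0$ whose solution exists on $[0,1]$ is open and contains $0$, and $\mathsf M:F^0\mapsto\Lambda B\in\mathcal C_0$ is continuous.
The map $\mathsf G:F^0\mapsto G$ is the restriction of a bounded linear surjection, so it is open.

\item For a fixed $B\in\mathcal C_0$, let $\mathcal L_B:\mathcal F\to\mathcal C_0$ send $F^0$ to the right-hand side of \eqref{closure}, where $F$ solves the linear equation \eqref{evol}.
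We claim that $\mathcal L_B$ is onto.
As $\beta_{ij}$ does not vanish for $i\neq j$, we have to prescribe the continuous functions $f_{ij}(0,\cdot)$, $i\neq j$.

Extend these data and $B$ continuously to $\xi\in\R$, with compact support and $b_{ii}=0$, and extend $\beta_{ij}$ by constants.
Fix $i$.
For $j=i$, we solve \eqref{evol} by
$$f_{ii}(\tau,\xi)=-\int_0^\xi\sum_{l\neq i}f_{il}(\tau,\xi')b_{li}(\xi')\,d\xi'.$$
For $j\neq i$, we integrate \eqref{evol} along the characteristics from the line $\tau=0$.
After substitution of $f_{ii}$, this is a linear Volterra equation in $\tau$ for $(f_{ij})_{j\neq i}$, and Picard's iteration converges uniformly for $\xi\in\R$ and bounded $\tau$.
By finite speed of propagation, cutting off $F(\cdot,0)$ outside a large interval does not change $F(0,\xi)$ for $\xi\in[0,1]$.
This proves the claim.

\item We have $F^0\in\mathcal Z$ and $\mathsf M(F^0)=\Lambda B$ if, and only if, $\mathcal L_BF^0=B$.
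Thus $\mathsf M$ is onto.

Assume now that $\mathcal L_BF^0=B$ and that $\tilde B$ is close to $B$.
Then $\mathcal L_{\tilde B}$ is close in norm to the surjection $\mathcal L_B$.
The equation $\mathcal L_{\tilde B}F^1=\tilde B-\mathcal L_{\tilde B}F^0$ therefore has a solution with $\|F^1\|\lesssim\|\tilde B-B\|$.
Since $\mathsf M(F^0+F^1)=\Lambda\tilde B$, the map $\mathsf M$ is open.

\item For (ii), we take $F^0$ with zero columns for $j>m$, and such that $-f^0_{ij}\circ\phi_i$ is the $(i,j)$ entry of $G$ for $j\leq m$.
We extend it to a compactly supported function with a linear operator that is bounded for the uniform norm and preserves smoothness \cite{See64}, and we set $M=\mathsf M(F^0)$.

Assume that $\Lambda$ and $G$ are smooth.
The coefficients of \eqref{evol} do not depend on $\tau$, so all the derivatives $\partial_\tau^lF$ exist and are continuous.
If $B$ is of class $C^k$, they are of class $C^{k+1}$ in $\xi$ by \eqref{evol}, and $B$ is of class $C^{k+1}$ by \eqref{closure}.
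Hence $M$ is smooth. \qedhere
\end{enumerate}
\end{proof}

\section{A criterion for equivalence}\label{sect criterion}

\subsection{Exponential solutions}

For each of the systems above, the solutions of the form $e^{st}\Phi$ are obtained by solving an ODE in space from their trace $e^{st}v$, with $v\in\C^m$.
We write $\Phi=\Phi(s)v$.
The operator $\Phi(s)$ is injective and is an entire function of $s$.
We set
$$N(s,v)=(1+|\sigma|)^{1/2}\|\Phi(s)v\|.$$

\begin{lemma}\label{lem nec}
If two of these systems are equivalent, there is an entire $m\times m$ matrix function $W$ such that
\begin{equation}\label{W}
\tilde N(s,W(s)v)\asymp N(s,v),\qquad s\in\C,\ v\in\C^m.
\end{equation}
\end{lemma}

\begin{proof}
The function $e^{st}L\Phi(s)v$ is a solution of the second system, so $L\Phi(s)=\tilde\Phi(s)W(s)$ for some matrix $W(s)$.
It is entire because $\tilde\Phi$ has local holomorphic left inverses.
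The estimate follows from the boundedness of $L^{\pm1}$.
\end{proof}

Note that \eqref{W} makes $W(s)$ invertible, so that the existence of $W$ is itself an equivalence relation.
For $\Sigma(g)$ and for $\Sigma(g,0)$, the function $N$ is the same, and
\begin{equation}\label{Phi}
(\Phi(s)v)_j(\eta)=e^{s\eta}\Big(v_j-\int_0^\eta e^{-s\theta}g_j(\theta)v\,d\theta\Big).
\end{equation}
We introduce the weights $\omega_j(s)=e^{T_j\sigma}$ for $\sigma\geq0$ and $\omega_j(s)=e^{-S_j\sigma}$ for $\sigma\leq0$.

\begin{lemma}\label{lem norm}
Let $A$ be a matrix function on a set $\Omega\subset\C$, bounded and with bounded inverse, such that
$$(\Phi(s)v)_j(\eta)=e^{s\eta}(A(s)v)_j+O\big(|v|/(1+|\sigma|)\big),\qquad s\in\Omega,\ \eta\in I_j,\ 1\leq j\leq m.$$
Then $N(s,v)\asymp\sum_j\omega_j(s)|(A(s)v)_j|$ for $s\in\Omega$.
\end{lemma}

\begin{proof}
We have $(1+|\sigma|)^{1/2}\|e^{s\eta}\|_{L^2(I_j)}\asymp\omega_j(s)$.
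Each side is therefore bounded by a multiple of the other plus $O(|v|)$.
Both sides are $\gtrsim|v|$: the right one because $\omega_j\geq1$, and the left one by \eqref{volterra}.
\end{proof}

Suppose that two systems satisfy \eqref{W} and the assumption of this lemma.
Then $X=\tilde AWA^{-1}$ satisfies $|X_{ij}|\lesssim\omega_j/\omega_i$ in $\Omega$, that is,
\begin{equation}\label{Xij}
\big|e^{(T_i-T_j)s}X_{ij}(s)\big|\lesssim e^{(\kappa_i-\kappa_j)\min\{\sigma,0\}},\qquad s\in\Omega.
\end{equation}

\subsection{The symbol of a system}

Given an extension of $g$ in $(L^1\cap L^\infty)(\R)^{m\times m}$, we set
$$A_+(s)=\Id-\int_0^{+\infty}e^{-s\theta}g(\theta)\,d\theta,\qquad A_-(s)=\Id+\int_{-\infty}^0e^{-s\theta}g(\theta)\,d\theta.$$
We call the extension \textbf{admissible} if $A_\pm$ has a bounded inverse in $\overline{\C_\pm}$.

Such extensions exist.
Indeed, extend $g$ boundedly to $[0,\bar T]$.
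The series of convolution powers $f=-\sum_{k\geq1}g^{*k}/k$ converges uniformly there, since $|g^{*k}|\leq\|g\|_\infty^k\bar T^{k-1}/(k-1)!$.
Extend $f$ to a bounded function with compact support in $[0,+\infty)$.
Then $-\sum_{k\geq1}f^{*k}/k!$ coincides with $g$ on $(0,\bar T)$ and gives
\begin{equation}\label{explog}
A_+=\exp\hat f.
\end{equation}
The negative half-line is treated in the same way.

For an admissible extension, \eqref{Phi} can be written in $\overline{\C_\pm}$ as
$$(\Phi(s)v)_j(\eta)=e^{s\eta}(A_\pm(s)v)_j+\int_\eta^{\pm\infty}e^{s(\eta-\theta)}g_j(\theta)v\,d\theta.$$
Lemma \ref{lem norm} then gives
\begin{equation}\label{NE}
N(s,v)\asymp|E_\pm(s)v| \ \text{ in } \overline{\C_\pm},\qquad\text{where } E_+=e^{s\bT}A_+,\quad E_-=e^{-s\bS}A_-.
\end{equation}
In particular, $N(s,v)\asymp|v|$ in every vertical strip.
The \textbf{symbol} is the matrix function
$$\Gamma=E_+E_-^{-1}=e^{s\bT}A_+A_-^{-1}e^{s\bS},\qquad s\in i\R.$$

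\begin{theorem}\label{thm criterion}
Let $g,\tilde g$ be bounded, and let $\Gamma,\tilde\Gamma$ be the symbols of admissible extensions.
The following properties are equivalent:
\begin{enumerate}[(a)]
\item $\Sigma(g,0)\sim\Sigma(\tilde g,0)$.
\item There is an entire matrix function $W$ satisfying \eqref{W}.
\item $\tilde\Gamma=H_+\Gamma H_-^{-1}$ a.e. on $i\R$, where $H_\pm$ is holomorphic in $\C_\pm$, bounded and with bounded inverse.
\end{enumerate}
\end{theorem}

\begin{proof}
\begin{enumerate}[1)]
\item Lemma \ref{lem nec} shows that (a) implies (b).
By \eqref{NE}, (b) implies (c) with $H_\pm=\tilde E_\pm WE_\pm^{-1}$.
Conversely, under (c), the functions $\tilde E_\pm^{-1}H_\pm E_\pm$ are locally bounded up to $i\R$ and have the same boundary values a.e.
By Morera's theorem they define an entire function, which satisfies \eqref{W}.

\item Assume (b). We first make $W$ real.
The function $W^\sharp(s)=\overline{W(\bar s)}$ also satisfies \eqref{W}.
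For $W_1=cW+c'W^\sharp$, the matrices $H_\pm=\tilde E_\pm W_1E_\pm^{-1}$ are bounded.
Hence
$$\det W_1=\det H_\pm\det A_\pm/\det\tilde A_\pm$$
is a bounded entire function, and does not depend on $s$.
It is a polynomial in $(c,c')$ which is nonzero at $(1,0)$, so it is nonzero at some point $(c,\bar c)$.
For this choice, $W_1$ is real and $H_\pm^{-1}$ are bounded by Cramer's rule.
We replace $W$ by $W_1$.

\item Since $W^{\pm1}$ are bounded on $i\R$, the formula $\widehat{\mathcal Wv}=W\hat v$ defines an isomorphism $\mathcal W$ of $L^2(\R)^m$.
We claim that $\mathcal W(\ker\mathcal R)\subset\ker\tilde{\mathcal R}$.

Let $w^v(0)=0$ and let $v_\pm=v\mathbf 1_{\{\pm t>0\}}$.
The function $w^v\mathbf 1_{\{t>0\}}$ is a solution with trace $v_+$, so it is equal to $w^{v_+}$.
By \eqref{flat}, it is square integrable in time and its Laplace transform is $\Phi\hat v_+$.
Thus $\Phi\hat v_+$ belongs to the Hardy space $H^2$ of $\C_+$ with values in the state space.
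By \eqref{W}, so does the holomorphic function $\tilde\Phi W\hat v_+$.
The boundary value of the latter is the Fourier transform of $\tilde w^{\mathcal Wv_+}$.
By the Paley--Wiener theorem, $\tilde w^{\mathcal Wv_+}$ vanishes for $t<0$, and then at $t=0$ by continuity.
The same argument in $\C_-$ applies to $v_-$, and the claim follows.

\item By symmetry, $\mathcal W(\ker\mathcal R)=\ker\tilde{\mathcal R}$.
As $\mathcal R$ and $\tilde{\mathcal R}$ are onto, there is a bounded invertible $L$ with $L\mathcal R=\tilde{\mathcal R}\mathcal W$.
Since $\mathcal W$ commutes with translations, $Lw^v(t)=\tilde w^{\mathcal Wv}(t)$ for every $t$.
By Lemma \ref{lem flat}, $L$ is an equivalence between $\Sigma(g)$ and $\Sigma(\tilde g)$.
We extend it by the identity on the components $z_r$ to obtain (a). \qedhere
\end{enumerate}
\end{proof}

\subsection{Proof of the third part of Theorem \ref{main thm}}

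Assume \eqref{R}.
Each system \eqref{syst} is then equivalent to some $\Sigma(g,0)$.
By Lemma \ref{lem nec} and Theorem \ref{thm criterion}, we have $M\sim\tilde M$ if, and only if, the two systems \eqref{syst} satisfy \eqref{W} for some entire $W$.
Here $\Phi(s)$ solves $\Lambda\partial_x\Phi=(M-s)\Phi$ with value $\binom{\Id}{Q}$ at $x=0$.

For an integer $R\geq1$, consider the pairs with $\|M\|_\infty,\|\tilde M\|_\infty\leq R$ for which \eqref{W} holds with constants $R^{\pm1}$.
It suffices to show that this set is sequentially weak-$*$ closed.
Along a weak-$*$ convergent sequence of such pairs, $\Phi(s)$ and $\tilde\Phi(s)$ converge uniformly in $x$ to the solutions of the limit equations, by Ascoli's theorem.
By Gronwall's lemma, $N$ and $\tilde N$ are comparable to $|v|$, uniformly along the sequence and locally uniformly in $s$.
The functions $W$ are thus locally uniformly bounded.
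Montel's theorem provides a limit, which satisfies \eqref{W} with the same constants. \qed

\section{The balanced case}\label{sect tame}

Let $\chi(s)=(s-1)/(s+1)$.
We recall the factorization theorem of Gohberg and Krein \cite{GK58} (see also \cite{CG81}).
If $\Gamma_0=\Id+\hat f$, with $f\in L^1(\R)^{m\times m}$, is invertible at every point of $i\R$, then
\begin{equation}\label{GK}
\Gamma_0=F_+\diag(\chi^{d_1},\ldots,\chi^{d_m})F_-,
\end{equation}
where $F_\pm$ is holomorphic in $\C_\pm$, bounded and with bounded inverse.
The integers $d_1\geq\cdots\geq d_m$ are the partial indices of $\Gamma_0$.
Their sum vanishes if $\det\Gamma_0$ has winding number zero, and they all vanish if $\|f\|_{L^1}$ is small.

\begin{proof}[Proof of item \ref{tame} of Theorem \ref{main thm}]
By \eqref{bal}, the system is equivalent to some $\Sigma(g,0)$, and $\bS=\kappa\Id-\bT$ for some $\kappa>0$.
Therefore
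$$\Gamma_0=e^{-\kappa s}\Gamma=e^{s\bT}A_+A_-^{-1}e^{-s\bT}.$$
By Wiener's lemma, $A_+A_-^{-1}-\Id$ is the transform of an integrable matrix function, and conjugation by $e^{s\bT}$ only translates its entries.
Hence \eqref{GK} applies, and we define $d(M)=(d_1,\ldots,d_m)$.
The sum is zero because $\det A_\pm$ has no zero in $\overline{\C_\pm}$ and tends to $1$ at infinity.

For $k\in\Z$, it follows from \eqref{GK} that
$$\dim\big\{\varphi\in H^2(\C_-)^m : \chi^k\Gamma_0\varphi\in H^2(\C_+)^m\big\}=\sum_j\max\{d_j+k,0\}.$$
These dimensions determine the indices, and they do not change when $\Gamma_0$ is replaced by $H_+\Gamma_0H_-^{-1}$.
By Theorem \ref{thm criterion}, $d(M)$ is thus independent of the choices made and is constant on each class.
Clearly $d(0)=0$.
Conversely, if $d(M)=d(\tilde M)$, then property (c) of Theorem \ref{thm criterion} holds with $H_+=\tilde F_+F_+^{-1}$ and $H_-=\tilde F_-^{-1}F_-$.
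\end{proof}

\section{The unbalanced case}\label{sect wild}

By \eqref{bal}, either the $\kappa_j$ are not all equal or \eqref{R} fails.
In each case and for each $\epsilon>0$, we construct smooth couplings $(g_\alpha,h_\alpha)$ of size $O(\epsilon)$, depending continuously on $\alpha\in\mathbb A$ for the uniform norm, such that
\begin{equation}\label{goal}
\Sigma(g_\alpha,h_\alpha)\sim\Sigma(g_{\tilde\alpha},h_{\tilde\alpha})\quad\Longleftrightarrow\quad\alpha-\tilde\alpha\text{ is bounded.}
\end{equation}

\subsection{Two equations of different lengths}

Assume that $\kappa_a=\max_j\kappa_j>\kappa_b$ for some $a,b$, and let $\ell=(\kappa_a-\kappa_b)/2$.
For $\nu\geq1$ we set
$$s_{\pm\nu}=\pm\frac{2\pi i}{\ell}2^\nu,\qquad\gamma_{\pm\nu}=\frac{\epsilon}{2^{\nu^2}+\alpha_\nu}.$$
Sums and products in this subsection run over $\nu\in\Z\setminus\{0\}$, and $\mathbf e_{ij}$ denotes the elementary matrices.
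We take $h_\alpha=0$ and
$$g_\alpha(\eta)=\Big(\sum_\nu\gamma_\nu e^{s_\nu\eta}\Big)\mathbf e_{ab}.$$
This function is real, smooth, of size $O(\epsilon)$ and continuous in $\alpha$.
Let
$$k(s)=\sum_\nu\frac{\gamma_\nu}{s-s_\nu},\qquad A=\Id-k\,\mathbf e_{ab}.$$
By \eqref{Phi}, we have $(\Phi(s)v)_j=e^{s\eta}v_j$ for $j\neq a$, and
$$(\Phi(s)v)_a=e^{s\eta}(A(s)v)_a+v_b\sum_\nu\frac{\gamma_\nu e^{s_\nu\eta}}{s-s_\nu}.$$
Lemma \ref{lem norm} thus applies in the complement $\Omega$ of the disjoint discs $\{|s-s_\nu|<1/\ell\}$.

\begin{proposition}\label{prop A}
This family satisfies \eqref{goal}.
\end{proposition}

\begin{proof}
\begin{enumerate}[1)]
\item Assume that $\alpha-\tilde\alpha$ is bounded, that is, that $\rho_\nu=1/\gamma_\nu-1/\tilde\gamma_\nu$ is bounded.
Set
$$\varphi(s)=\frac{(e^{\ell s}-1)^2}{\ell^2}\sum_\nu\rho_\nu\frac{e^{(S_b-S_a)(s-s_\nu)}}{s-s_\nu}.$$
By lacunarity, $\sum_\nu(1+|s-s_\nu|)^{-1}$ is bounded in $\C$.
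Since $e^{\ell s_\nu}=1$ and $2\ell+S_b-S_a=T_a-T_b$, the function $\varphi$ is entire and
$$\varphi(s_\nu)=0,\qquad\varphi'(s_\nu)=\rho_\nu,\qquad|\varphi|\lesssim\omega_a/\omega_b.$$
Let $W=\tilde A^{-1}(\Id+\varphi\,\mathbf e_{ba})A$.
It differs from the identity only in the block of indices $(a,b)$, which is
$$\begin{pmatrix}1+\tilde k\varphi&\tilde k-k-k\tilde k\varphi\\\varphi&1-k\varphi\end{pmatrix}.$$
The only possible poles are simple poles of the upper right entry.
Their residues are $\tilde\gamma_\nu-\gamma_\nu-\gamma_\nu\tilde\gamma_\nu\rho_\nu=0$.
Thus $W$ is entire, and $\det W=1$.

In $\Omega$, \eqref{W} follows from Lemma \ref{lem norm} and the bound on $\varphi$.
In the discs, $W^{\pm1}$ are uniformly bounded by the maximum principle, while $N$ and $\tilde N$ are comparable to $|v|$.
By Theorem \ref{thm criterion}, the systems are equivalent.

\item Conversely, assume that the systems are equivalent.
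Let $W$ satisfy \eqref{W} and let $X=\tilde AWA^{-1}$.
This matrix has poles of order at most two at the points $s_\nu$ and satisfies \eqref{Xij}.
We deduce two facts.
\begin{itemize}
\item If $\kappa_i>\kappa_j$, then $X_{ij}=0$.
Indeed, $e^{(T_i-T_j)s}X_{ij}(s)\prod_\nu(1-s/s_\nu)^2$ is entire of order zero, by \eqref{Xij} and the maximum principle in the discs.
It tends to zero along the negative real axis.
By the Phragm\'en--Lindel\"of principle, an entire function of order less than $1/2$ that is bounded on a ray is constant.
\item If $\kappa_i=\kappa_j$ and $X_{ij}$ is entire, then $e^{(T_i-T_j)s}X_{ij}$ is constant, by Liouville's theorem.
\end{itemize}

\item We have $X_{aa}=W_{aa}-\tilde kW_{ba}$, $X_{bb}=W_{bb}+kW_{ba}$ and
$$0=X_{ab}=W_{ab}+kW_{aa}-\tilde kW_{bb}-k\tilde kW_{ba}.$$
The absence of double poles gives $W_{ba}(s_\nu)=0$.
Hence $X_{aa}$ and $X_{bb}$ are entire, and thus equal to constants $x_a$ and $x_b$.
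The previous identity becomes $W_{ab}+x_ak-x_b\tilde k+k\tilde kW_{ba}=0$.
Taking residues, we obtain
$$\frac{x_b}{\gamma_\nu}-\frac{x_a}{\tilde\gamma_\nu}=W_{ba}'(s_\nu).$$
As $W$ is bounded in vertical strips, the right-hand side is bounded by Cauchy's inequality.
Therefore
\begin{equation}\label{bounded}
(x_b-x_a)2^{\nu^2}+x_b\alpha_\nu-x_a\tilde\alpha_\nu=O(1),\qquad\nu\geq1.
\end{equation}

\item Let us show that $x_a\neq0$.
Let $J=\{j:\kappa_j=\kappa_a\}$.
The rows of $X$ with index in $J$ vanish outside the columns with index in $J$, so the $J\times J$ block of $X$ is invertible.
Let $i\in J\setminus\{a\}$.
From $0=X_{ib}=W_{ib}+kW_{ia}$ we get $W_{ia}(s_\nu)=0$.
But $X_{ia}=W_{ia}$ is a multiple of an exponential, so it is zero.
The column $a$ of the block thus reduces to $x_a$, and $x_a\neq0$.

Since $0\leq\alpha_\nu,\tilde\alpha_\nu\leq\nu$, the estimate \eqref{bounded} forces $x_b=x_a$, and then $\alpha-\tilde\alpha$ is bounded. \qedhere
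\end{enumerate}
\end{proof}

\subsection{A long uncontrolled equation}

Assume now that \eqref{R} fails.
The first zero row $r$ of $Q^0$ then satisfies $r\leq m$.
We choose a column $b\notin\{c_1,\ldots,c_{r-1}\}$, so that $S_b<T_{m+r}$.

Let $\psi(s)=4s/(1+s)^2$ and $R_\nu=2^{\nu^2}$.
In $\overline{\C_+}$ we have $\operatorname{Re}\psi\geq0$, because $4/\psi=s+2+1/s$, and $|\psi(s)|\leq4\min\{|s|,1/|s|\}$.
We define $f_\alpha$ by
$$\hat f_\alpha(s)=\epsilon\exp\Big(-\sqrt{1+s}-\sum_{\nu\geq1}\alpha_\nu\psi(s/R_\nu)\Big),\qquad s\in\overline{\C_+}.$$
Since $|\hat f_\alpha|\leq\epsilon|e^{-\sqrt{1+s}}|$, the function $f_\alpha$ is smooth, supported in $[0,+\infty)$ and of size $O(\epsilon)$.
It is real, and it depends continuously on $\alpha$ by dominated convergence.
We take $g_\alpha=0$ and, as the only nonzero entry of $h_\alpha$, $h_{rb}(\eta)=f_\alpha(-\eta)$.
In the variable $\theta=-\eta\in(0,T_{m+r})$, the only coupled equation is
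\begin{equation}\label{zeq}
\partial_tz+\partial_\theta z=f_\alpha(\theta)v_b(t),\qquad z(t,0)=0.
\end{equation}

\begin{proposition}\label{prop B}
This family satisfies \eqref{goal}.
\end{proposition}

\begin{proof}
\begin{enumerate}[1)]
\item Assume that $\alpha-\tilde\alpha$ is bounded.
As $\sum_\nu|\psi(s/R_\nu)|$ is bounded in $\C_+$, so are $\hat f_{\tilde\alpha}/\hat f_\alpha$ and its inverse.
This quotient defines an invertible multiplier of $L^2(0,+\infty)$ which commutes with the right translations.
It induces an invertible operator of $L^2(0,T_{m+r})$ which commutes with the truncated translations and sends $f_\alpha$ to $f_{\tilde\alpha}$.
By Duhamel's formula for \eqref{zeq}, applying this operator to $z$ gives an equivalence.

\item Conversely, let $W$ satisfy \eqref{W}.
For the canonical basis $(e_j)$, the vectors $\Phi(s)e_j$ are orthogonal, and only $\Phi(s)e_b$ depends on $\alpha$.
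Comparing Gram determinants gives
\begin{equation}\label{gram}
|\det W(s)|\,\tilde N(s,e_b)\asymp N(s,e_b).
\end{equation}
The component $z$ of $\Phi(s)e_b$ is $\int_0^\theta e^{-s(\theta-\theta')}f_\alpha(\theta')\,d\theta'$.
It is $O(1/(1+\sigma))$ for $\sigma\geq0$, and it is equal to $e^{R\theta}\hat f_\alpha(R)+O(1/R)$ for real $s=-R\leq-1$.
Consequently,
$$N(s,e_b)\asymp e^{T_b\sigma}\quad(\sigma\geq0),\qquad N(-R,e_b)\asymp e^{S_bR}+e^{T_{m+r}R}\hat f_\alpha(R)\quad(R\geq1),$$
and $1\lesssim N(s,e_b)\lesssim e^{\bar T|s|}$ in $\C$.
By \eqref{gram}, $\det W$ is an entire function of exponential type without zeros, so it is an exponential.
Its modulus is bounded above and below in $\C_+$, so it is constant.

\item We have $\psi(1)=1$ and $\sum_{\mu\neq\nu}\mu\,\psi(R_\nu/R_\mu)\leq4\sum_\mu\mu2^{-\mu}$.
Hence $\hat f_\alpha(R_\nu)\asymp\exp(-\sqrt{1+R_\nu}-\alpha_\nu)$.
Since $S_b<T_{m+r}$, it follows that
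$$N(-R_\nu,e_b)\asymp\exp\big(T_{m+r}R_\nu-\sqrt{1+R_\nu}-\alpha_\nu\big).$$
Now \eqref{gram} gives $e^{-\alpha_\nu}\asymp e^{-\tilde\alpha_\nu}$, which is the desired bound. \qedhere
\end{enumerate}
\end{proof}

\subsection{Proof of the second part of Theorem \ref{main thm} and of its corollary}

\begin{proof}[Proof of item \ref{wild} of Theorem \ref{main thm}]
Take the family of Proposition \ref{prop A} or \ref{prop B}, and let $G_\alpha$ be the matrices that correspond to it in Section \ref{sect lines}.
For $\epsilon$ small enough, item (ii) of Proposition \ref{prop inverse} turns them into the required matrices $M_\alpha$.
\end{proof}

A relation $\mathcal E$ is Borel reducible to a relation $\mathcal E'$ if there is a Borel map $F$ such that $x\,\mathcal E\,y\Leftrightarrow F(x)\,\mathcal E'\,F(y)$.
We use two known results.
\begin{itemize}
\item Every $\sigma$-compact equivalence relation on a Polish space is Borel reducible to the relation ``$\alpha-\tilde\alpha$ is bounded'' on $\mathbb A$ (Rosendal \cite{Ros05}).
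\item The relation $\mathcal E_1$ of eventual equality of sequences in the Cantor set, which is $\sigma$-compact, is not Borel reducible to the orbit relation of any Borel action of a Polish group (Kechris and Louveau \cite{KL97}).
\end{itemize}

\begin{proof}[Proof of Corollary \ref{main cor}]
Assume (a).
By items \ref{tame} and \ref{upper} of Theorem \ref{main thm}, there are at most countably many classes and they are Borel sets.
This gives (b).
Choosing one element in each class gives (c), and $F=d$ with the trivial group gives (d).

If (a) fails, item \ref{wild} and Rosendal's theorem show that $\mathcal E_1$ is Borel reducible to $\sim$.
Then (b) fails, and (d) fails by the theorem of Kechris and Louveau.
So does (c), which implies (d) through the Borel injection of $L^\infty$ into $L^2$.
\end{proof}

\section{Generic internal coupling matrices}\label{sect generic}

In this section, the class of $g$ means the class of $\Sigma(g,0)$.

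\subsection{Polynomial couplings}

Let $\mathcal P_q$ be the space of real $m\times m$ matrix polynomials in $\eta$ of degree less than $q$.

\begin{proposition}\label{prop poly}
\begin{enumerate}[(i)]
\item For every $q\geq1$, there is a dense subset of $\mathcal P_q$ whose elements are all equivalent.
For any two of them, \eqref{W} holds with a matrix $W$ such that $W^{\pm1}$ are transforms of real finite measures.
\item If the $\kappa_j$ are not all equal, there is an integer $\delta(g)$, defined for all polynomials $g$ and equal for equivalent polynomials, such that $\delta\geq q$ on a dense subset of $\mathcal P_q$, for every $q\geq1$.
\end{enumerate}
\end{proposition}

\begin{proof}
\begin{enumerate}[1)]
\item Integrating by parts in \eqref{Phi}, we see that Lemma \ref{lem norm} applies for large $|s|$ with
$$A(s)=\Id-\sum_{k\geq0}g^{(k)}(0)s^{-k-1}.$$
We group the indices into blocks $J_1,\ldots,J_e$ by increasing value of $\kappa_j$.
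In this proof, the subscripts $\mu,\nu$ refer to these blocks.
Euclid's algorithm on columns, starting from the rows in $J_e$, gives a polynomial matrix $P$ with constant nonzero determinant such that $D=AP$ is block upper triangular.

Set $\Xi_\mu=e^{s\bT_{\mu\mu}}D_{\mu\mu}$.
Birkhoff's factorization on a large circle (see \cite{CG81}) gives
$$\Xi_\mu=F^\infty_\mu\,\diag(s^{k_j})_{j\in J_\mu}\,F^0_\mu,$$
with ordered integers $k_j$.
Here $F_\mu^\infty$ is holomorphic and invertible outside the circle, including at infinity, and $F^0_\mu$ is holomorphic and invertible inside.
This identity extends $F^0_\mu$ to an invertible entire function.

\item The integers $k_j$ are constant on a dense subset of $\mathcal P_q$.
To see this, we run Euclid's algorithm over the field of rational functions of the coefficients of $g$.
The result can be specialized outside a proper algebraic subset of the complexification of $\mathcal P_q$, in which we include the zeros of the leading coefficients of the $\det D_{\mu\mu}$.
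On the complement, which is connected, $\Xi_\mu$ depends holomorphically on $g$, and locally the same circle can be used.

The integers $k_j$ are determined by the dimensions of the kernels of the Toeplitz operators with symbols $s^k\Xi_\mu$, $k\in\Z$.
These are holomorphic families of Fredholm operators, so each dimension is constant outside a proper analytic subset.
The real points of such a subset are nowhere dense in $\mathcal P_q$, and Baire's theorem gives the claim.

\item Let $g,\tilde g$ have the same integers $k_j$.
We construct an entire block upper triangular matrix $V$, and we set $X=\tilde DVD^{-1}$.
We take $V_{\mu\mu}=(\tilde F^0_\mu)^{-1}F^0_\mu$, so that
\begin{equation}\label{diagblock}
X_{\mu\mu}=e^{-s\bT_{\mu\mu}}\tilde F^\infty_\mu(F^\infty_\mu)^{-1}e^{s\bT_{\mu\mu}}.
\end{equation}
For $\mu<\nu$, we proceed by induction on $\nu-\mu$.
We have $X_{\mu\nu}=\tilde D_{\mu\mu}V_{\mu\nu}D_{\nu\nu}^{-1}+Y$, where $Y$ is already known and is meromorphic in $\C$ with finitely many poles.
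Let $\pi$ be a nonzero polynomial such that $\pi Y$ is entire.
We take
$$V_{\mu\nu}=\pi^{-1}\tilde D_{\mu\mu}^{-1}(\hat\varphi-\pi Y)D_{\nu\nu},\qquad\varphi_{ij}\in C_c^\infty\big((T_i-T_j,\,S_j-S_i);\C\big),\quad i\in J_\mu,\ j\in J_\nu.$$
These intervals have length $\kappa_j-\kappa_i>0$.
The block $V_{\mu\nu}$ is entire as soon as $\hat\varphi-\pi Y$ vanishes to a sufficient order at finitely many points.
This can be achieved, because the functions $\eta^ke^{-s\eta}$ are linearly independent on every interval.
We then have $X_{\mu\nu}=\hat\varphi/\pi$, and the choice of the supports gives $|\hat\varphi_{ij}|\lesssim\omega_j/\omega_i$.

\item By this bound and \eqref{diagblock}, the block triangular matrix $(\omega_iX_{ij}/\omega_j)$ and its inverse are bounded for large $|s|$.
The invertible entire matrix
$$W=\tilde PVP^{-1}=\tilde A^{-1}XA$$
thus satisfies \eqref{W} for large $|s|$, and then everywhere by compactness.

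The last formula shows that $W$ is of exponential type and that, on $i\R$, it is a finite sum of exponentials $e^{(T_j-T_i)s}$ with constant matrix coefficients, plus $O(1/|s|)$.
By the Paley--Wiener theorem, it is the transform of a finite sum of Dirac masses and of a compactly supported $L^2$ function.
Step 2 of the proof of Theorem \ref{thm criterion} replaces $W$ by a real matrix of the same kind with constant determinant.
Its inverse is the transform of a finite measure by Cramer's rule.
This proves (i).

\item For (ii), let $\delta(g)$ be the order of vanishing of $\det D_{ee}$ at infinity.
Let $g$ and $\tilde g$ be equivalent, let $W$ satisfy \eqref{W} and let $X=\tilde AWA^{-1}$.
If $\kappa_i>\kappa_j$, then \eqref{Xij} shows that $e^{(T_i-T_j)s}X_{ij}$ is holomorphic at infinity and decays exponentially along a ray, so it vanishes.
Thus $X$ is block upper triangular, and so is the invertible entire matrix $V=\tilde P^{-1}WP=\tilde D^{-1}XD$.

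By \eqref{Xij} again, $\det X_{ee}$ is bounded near infinity.
The nonzero entire function $\det V_{ee}$ is therefore $O(|s|^{\delta(\tilde g)-\delta(g)})$.
Hence $\delta(\tilde g)\geq\delta(g)$, and equality holds by symmetry.

\item Let $g\in\mathcal P_q$, and consider the maximal minors of the rows $J_e$ of the polynomial matrix $s^qA$.
The principal one, $\pi_0$, is monic of degree $q|J_e|$.
By the Cauchy--Binet formula, their greatest common divisor is $s^{q|J_e|}\det D_{ee}$, up to a constant.
Therefore $\delta(g)$ is the dimension of the ideal that they generate in $\R[s]/(\pi_0)$.
This is the rank of a matrix that depends polynomially on $g$, so $\delta$ attains its maximum on a dense subset of $\mathcal P_q$.
Finally, $\delta(g)=q$ for $g=\eta^{q-1}\mathbf e_{ab}$ with $a\in J_e$ and $b\notin J_e$. \qedhere
\end{enumerate}
\end{proof}

\subsection{Extension of an equivalence to a neighborhood}

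Let $\alg$ be the space of integrable real $m\times m$ matrix functions on $\R$ that vanish at infinity and are continuous, except possibly for a jump at $0$.
With the norm of $L^1\cap L^\infty$, it is a separable Banach algebra for the convolution.
It is the direct sum of the subalgebras $\alg_\pm$ of functions supported in the two half-lines.
The subspace $\alg^0$ of functions without jump contains all the products, and it is stable under convolution with finite measures.

Let $\mathcal Y$ be the open set of all $g\in\alg$ for which $A_\pm$ is invertible in $\Id+\widehat{\alg_\pm}$, and let $\mathcal Y^0=\mathcal Y\cap\alg^0$.
The elements of $\mathcal Y$ are admissible extensions.

\begin{proposition}\label{prop local}
Any two nonempty open subsets of $\mathcal Y^0$ contain nonempty open subsets that are related by a homeomorphism preserving the class of each point.
If the $\kappa_j$ are not all equal, no nonempty open subset of $\mathcal Y^0$ lies in a single class.
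\end{proposition}

\begin{proof}
The restriction map $\alg^0\to C^0([-\bar T,\bar T])^{m\times m}$ is open.
By Weierstrass' theorem, the image of a nonempty open set contains a nonempty open subset of $\mathcal P_q$ for all large $q$.
Item (ii) of Proposition \ref{prop poly} then gives the second assertion.
Item (i) gives two points $g,\tilde g$ in the two given open sets, together with a matrix $W$.

Consider the map $\Pi:g\mapsto A_+A_-^{-1}$ from $\mathcal Y$ to $\Id+\widehat{\alg}$.
It is a local homeomorphism.
Indeed, writing the neighboring factors as $A_\pm(\Id+\hat f_\pm)$ reduces the question to the origin, where the differential is the isomorphism $(f_+,f_-)\mapsto\hat f_+-\hat f_-$.
Moreover, $\Pi(g)-\Id+\hat g\in\widehat{\alg^0}$.
Hence $\Pi$ restricts to a local homeomorphism from $\mathcal Y^0$ to $\Id+\widehat{\alg^0}$.

The matrices $Z_\pm=\tilde A_\pm WA_\pm^{-1}$ and their inverses are transforms of real finite measures, and $Z_+\Pi(g)Z_-^{-1}=\Pi(\tilde g)$.
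Therefore $Y\mapsto Z_+YZ_-^{-1}$ is a homeomorphism of $\Id+\widehat{\alg^0}$.
Through $\Pi$, it gives a homeomorphism between neighborhoods of $g$ and $\tilde g$ in $\mathcal Y^0$.
This homeomorphism acts on the symbols by $\Gamma\mapsto H_+\Gamma H_-^{-1}$, with the fixed matrices
$$H_+=e^{s\bT}Z_+e^{-s\bT}=\tilde E_+WE_+^{-1},\qquad H_-=e^{-s\bS}Z_-e^{s\bS}=\tilde E_-WE_-^{-1}.$$
It thus preserves the classes, by Theorem \ref{thm criterion}.
\end{proof}

\subsection{Proof of Theorem \ref{generic thm}}

\begin{enumerate}[1)]
\item We first remove the jump at $0$, using \eqref{P}.
For $g\in\mathcal Y$, write $g(0^+)-g(0^-)=\Delta_++\Delta_-$, with $\Delta_+$ upper triangular and $\Delta_-$ strictly lower triangular.
Define $g^0$ by
$$A^0_+=\exp\Big(\frac{\Delta_+}{1+s}\Big)A_+,\qquad A^0_-=\exp\Big(\frac{\Delta_-}{1-s}\Big)A_-.$$
Then $g^0(0^+)=g(0^+)-\Delta_+=g(0^-)+\Delta_-=g^0(0^-)$.
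The map $g\mapsto(\Delta_++\Delta_-,g^0)$ is a homeomorphism from $\mathcal Y$ onto $\R^{m\times m}\times\mathcal Y^0$.

The $T_j$ increase and, by \eqref{P}, the $S_j$ do not increase.
Hence $E^0_\pm E_\pm^{-1}$ is bounded in $\C_\pm$, with bounded inverse.
By Theorem \ref{thm criterion}, $g^0$ and $g$ are equivalent.

\item Let $\mathcal X$ be the Banach space of the couplings $(g_j)$, defined on the intervals $I_j$, which are uniformly continuous on each side of $0$.
We have a chain of Polish spaces
$$\mathcal C\xleftarrow{\ \mathsf M\ }\mathcal Z\longrightarrow\mathcal X\longleftarrow\mathcal Y\longrightarrow\mathcal Y^0.$$
The second map is $\mathsf G$ followed by $G\mapsto g$, the third is the restriction, and the last is $g\mapsto g^0$.
All four maps are continuous and open.
They preserve the classes, by Proposition \ref{prop inverse}, Lemma \ref{lem flat} and Step 1.
The two maps pointing to the left are onto; for the restriction, this is the construction \eqref{explog} carried out with continuous extensions.

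For a nonempty open set $U\subset\mathcal C$, let $U^\flat\subset\mathcal Y^0$ be obtained by taking preimages and images along the chain.
It is nonempty and open, and each of its points is equivalent to a point of $U$.
In addition:
\begin{enumerate}[(A)]
\item If $\mathcal E$ is residual in $U$, then a generic point of $U^\flat$ is equivalent to a point of $\mathcal E$.
\item If $V\subset U^\flat$ is nonempty and open, then $U$ contains a nonempty open set whose points are all equivalent to points of $V$.
\end{enumerate}
For (B), we follow the chain backwards and intersect at each step with the set obtained on the way forward.
For (A), note that preimages under continuous open maps preserve residual sets.
Such a map also sends a residual subset of an open set to a residual subset of its image.
Indeed, the image of a dense $G_\delta$ is analytic, so it has the Baire property \cite[Theorem 21.6]{Kec95}, and by the previous remark its complement cannot be residual in any nonempty open part of the image.

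\item Let $U_1,U_2\subset\mathcal C$ be nonempty and open.
By Proposition \ref{prop local} for $U_1^\flat,U_2^\flat$ and by (B), the set $U_1$ contains a nonempty open set whose points are equivalent to points of $U_2$.
As $U_1$ is arbitrary, the set of all $M$ whose class meets $U_2$ contains a dense open set.
Letting $U_2$ run over a countable basis proves item \ref{dense}.

\item Let $\mathcal E\subset\mathcal C$ be a Borel union of classes.
If it is neither meagre nor residual, then $\mathcal E$ and its complement are residual in some nonempty open sets $U_1$ and $U_2$, respectively.
By (A) and Proposition \ref{prop local}, some point of $U_1^\flat$ is equivalent both to a point of $\mathcal E$ and to a point of its complement, which is absurd.
Applying this alternative to the preimages of a countable basis of the target space proves item \ref{zero one}.

\item Assume that the pair is balanced.
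We have $0\in\mathcal C^\flat$, and the partial indices of Section \ref{sect tame} vanish for $g$ close to $0$ in $\mathcal Y^0$.
By (B), the class of $M=0$ contains a nonempty open set.
By Step 3, it contains a dense open set.

Assume finally that the pair is not balanced.
The $\kappa_j$ are then not all equal.
By item \ref{upper} of Theorem \ref{main thm}, each class is a countable union of closed subsets of $\mathcal C$.
If it were not meagre, it would contain a nonempty open set $U$.
Then $U^\flat$ would lie in a single class, which contradicts Proposition \ref{prop local}.
This proves item \ref{meagre}. \qed
\end{enumerate}

\end{document}
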